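# How Far Can a Prompt Reach? A Layer Law for Activation Prompts in Wide Random Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

An activation prompt adapts a frozen vision model by adding one learned tensor to the activations of one layer. In experiments, such prompts work best near the output of a convolutional network (CNN) and near the input of a vision transformer (ViT). We prove a law that produces both preferences in wide random networks.

Our networks have Gaussian weights, ReLU activations and frozen batch normalization. Each block combines a convolution with uniform global attention of strength $\alpha$. The data are Lipschitz images of a Gaussian vector, and the task is to raise the thresholds of $K$ of the $n$ last-layer channels at every token. We let $n\to\infty$ first and then take $K/n$ small.

In the CNN ($\alpha=0$), a prompt can solve the task from up to $(1+o(1))\log_2(n/K)$ layers before the output, and from no farther. Beyond this range every prompt fails, whatever its size, even with a retrained linear head of bounded norm. Bounded normalization tuning and bounded low-rank updates fail there too. For $\alpha>\sqrt2-1$ and many tokens, the range is at least of order $\sqrt{n/K}$. The smallest successful prompt then shrinks exponentially as it moves toward the input, whereas in the CNN it grows exponentially. We determine both exponents exactly. The main tool is a mean-field theorem that holds for all prompts simultaneously.

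## 1 Introduction

Visual prompting (**VP**) reuses a frozen model by adding the same learned perturbation to every input (Elsayed et al., 2019; Bahng et al., 2022). Zhang et al. (2026) moved the perturbation to a hidden layer and called it an activation prompt (**AP**). They found that ResNets favor the last few blocks, while ViTs favor the first few. On ResNet-101, an input prompt barely improves on a linear probe. They suggested that prompts prefer layers with global features.

These observations leave open whether a badly placed prompt is merely hard to train, or whether no good prompt exists at that layer. We ask:

> **(Q)** *From how far away can a prompt control the output of a frozen network, and which part of the architecture sets this distance?*

We answer **(Q)** for a threshold-shift task in wide ReLU networks with Gaussian weights, frozen batch normalization and uniform attention. A prompt has two effects. It shifts the mean activation, which the task requires. It also distorts the features differently on each input, which the task forbids. Each ReLU layer doubles the ratio of distortion to shift. Attention of strength $\alpha$ divides this ratio by $(1+\alpha)^2$. These rates are easy to guess for a small random prompt. The difficulty is to show that an optimized prompt cannot beat them, although it may depend on all the weights and be arbitrarily large.

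The **closest work** is Theorem 1 of Zhang et al. (2026), which gives sufficient sample sizes for prompting either layer of a two-layer ViT with prescribed weights. Our results differ in three ways. *First*, we prove lower bounds, and they hold against every prompt, so they apply to any optimizer and any amount of data. *Second*, we allow any depth, and the upper and lower exponents match. *Third*, we treat convolution and attention in one model and on one task. In the setting of Sec. 3, our **contributions** are the following.

- We determine, up to subexponential factors in the depth, when a layer admits a successful prompt and how large that prompt must be (Theorem 1).
- We deduce that the range of a prompt in a CNN is $(1+o(1))\log_2(n/K)$. We also find the attention strengths at which the layer preference reverses and the logarithmic limit disappears (Corollary 1).
- We extend the impossibility result to all uniformly Lipschitz adapter families of metric entropy $o(n^2)$ (Theorem 2).
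- We prove that a Gaussian mean-field description holds uniformly over every such family (Theorem 3).

## 2 Related Work

**Theory of prompting.** Englert and Lazić (2022) reprogram random two-layer networks for Bernoulli data. Oymak et al. (2023) analyze prompt tuning of one attention layer, and Hsu and Lai (2026) prove that soft prompts make a random attention layer universal. Petrov et al. (2024) identify structural limits of prefix tuning. Ye et al. (2026) bound the estimation and approximation errors of reprogramming. None of these works determines how far from the output a prompt may be placed. Zheng et al. (2021) relate the success of reprogramming to the alignment of gradients across inputs, which is close in spirit to our ratio of shift to distortion.

**Parameter-efficient fine-tuning.** Tuning only the normalization layers (Giannou et al., 2023) or the biases (Williams et al., 2025) of a random network can express much smaller networks. Our targets are instead channels of the wide network itself. Lee et al. (2023) show that the best layer to fine-tune depends on the type of distribution shift.

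**Signal propagation.** Mean-field theory describes how fixed inputs and typical perturbations pass through random networks (Poole et al., 2016; Schoenholz et al., 2017). Gradient shattering is studied by Balduzzi et al. (2017), and the growth of perturbations under batch normalization by Yang et al. (2019). Wu et al. (2026) estimate the mean output of a given random network by propagating cumulants, and our equations (3) and (4) are a two-network form of their mean propagation. We need these equations uniformly over perturbations chosen after seeing the weights.

Our proofs also use the near-Gaussianity of typical projections (Diaconis and Freedman, 1984), the idea of following Gaussian width through random layers (Giryes et al., 2016), and a subsolution argument from reaction–diffusion theory (Aronson and Weinberger, 1978).

## 3 The Range of a Prompt: Setup and Rationale

**Notation.** The width is $n$. We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|v\|=|v|/\sqrt n$. Tokens $p$ lie on a two-dimensional square torus with $P$ sites. For a field $z=(z_p)$ with $z_p\in\mathbb R^n$, put $\|z\|=\max_p\|z_p\|$, and let $\bar z$ be its average over tokens. The symbol $\mathbb E$ averages over the data, with the weights held fixed. Throughout, $g$ is a standard Gaussian variable and $\gamma$ is its density.

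**Frozen model assumption.** Let $S=\{-s,\dots,s\}^2$ be the convolution stencil and $D=|S|$. The patch at $p$ is $\Pi_pz=D^{-1/2}(z_{p+q})_{q\in S}$. With $z_0=x$, block $k=1,\dots,L$ computes

$$
v_{k,p}=\Pi_p(z_{k-1}+\alpha_k\bar z_{k-1}),\qquad h_{k,p}=W_kv_{k,p},\qquad z_{k,p}=\frac{(h_{k,p})_+-\mathbb E(h_{k,p})_+}{\nu}. \tag{1}
$$

The matrices $W_k\in\mathbb R^{n\times nD}$ have independent $N(0,1/n)$ entries, and $\nu^2=\operatorname{Var}(g_+)=(\pi-1)/(2\pi)$. The last step is batch normalization with the variance set to its large-width value. Its statistics come from the unprompted network and stay frozen.

The term $\alpha_k\bar z_{k-1}$, with $0\le\alpha_k\le\bar\alpha$, is uniform global attention with an identity value map, added to a skip connection. Setting $\alpha_k\equiv0$ gives a plain CNN. Setting $s=0$ and $\alpha_k>0$ gives our simplified ViT.

**Data assumption.** The input $x$ is a Lipschitz function of a standard Gaussian vector $\xi$, with Euclidean Lipschitz constant independent of $n$. Its law is translation invariant, $\mathbb Ex=0$, and $\mathbb E\|x_p\|^2=1$.

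**Downstream task.** Fix $b>0$ and $\kappa\in(0,1]$, and let $K=\lceil\kappa n\rceil$. The labels are

$$y_{p,j}=(h_{L,p,j}-b)_+,\qquad j\le K.$$

The task asks for $K$ existing detectors to become more selective. Changing $K$ biases in the last block would solve it exactly.

An AP at layer $l\in\{0,\dots,L-1\}$ replaces $z_l$ by $z_l+\delta$, for an arbitrary field $\delta$. VP is the case $l=0$. Tildes denote the resulting activations, and $r=L-l$ is the distance to the output.

A *head* predicts $\hat y_{p,j}=\langle\beta_j,\tilde z_{L,p}\rangle+\beta_{j0}$, where $|\beta_j|\le B$ for an arbitrary fixed $B\ge1$. The *original head* is $\hat y_{p,j}=(\tilde h_{L,p,j})_+$. The risk is

$$\mathcal R=\max_p\frac1K\sum_{j\le K}\mathbb E(y_{p,j}-\hat y_{p,j})^2 .$$

A prompt is **successful** if some head gives $\mathcal R\le\Delta$, where $\Delta=\gamma(b)^2\min(3,b^2)/18$. For $b=\sqrt3$, this is about a tenth of the label variance.

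**Asymptotic regime.** We fix $L$, $\kappa$ and the $\alpha_k$, and let $n\to\infty$ with $P=o(n)$. If some $\alpha_k>0$, we also require $P\to\infty$. "With high probability" (w.h.p.) refers to the weights in this limit. Terms $o(1)$ and $O(1)$ may depend on all fixed parameters. Positive constants $c,C$ depend only on $b,s,\bar\alpha$, and $c_\eta,C_\eta$ also on $\eta$. In particular, these constants do not depend on $L$, $\kappa$ or $B$.

**Rationale.** Put $\mu=1/(2\nu)$ and

$$\rho=\mu^2=\frac{\pi}{2(\pi-1)}\approx0.733,\qquad \chi=2\rho\approx1.467 .$$

Heuristically, a ReLU gate is open for half of the inputs. It therefore multiplies the squared mean of a small perturbation by $\rho$, and its total energy by $\chi$. Attention multiplies the squared mean by $(1+\alpha_k)^2$, but leaves the input-dependent part unchanged, since that part averages out over tokens. This suggests defining

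$$
\Gamma_k=\prod_{j=k+1}^L\rho(1+\alpha_j)^2,\qquad
\theta_k=\frac{\chi^{L-k}}{\Gamma_k}=\prod_{j=k+1}^L\frac{2}{(1+\alpha_j)^2},\qquad
\Theta_l=\Big(\sum_{k=l+1}^L\sqrt{\theta_k}\Big)^2 . \tag{2}
$$

Here $\Gamma_l$ is the gain from layer $l$ to the output, and $\Theta_l$ measures distortion per unit of shift.

## 4 A Layer Law: Depth and Architecture Effects

**Theorem 1 (layer law).** *In the setting of Sec. 3, fix a layer $l<L$ and $\eta\in(0,1]$. The following hold w.h.p.*

*(a) If $\kappa r^2\Theta_l\le c$, there is a successful prompt at layer $l$. It is constant over tokens, uses the original head, and satisfies*
$$\|\delta\|^2\le C\kappa r^2/\Gamma_l,\qquad \mathcal R\le C\kappa r^2\Theta_l .$$

*(b) If $\kappa\Theta_l\ge C_\eta e^{\eta r}$, no prompt at layer $l$ is successful.*

*(c) Every successful prompt at layer $l$ satisfies $\|\delta\|^2\ge\kappa/(C_\eta e^{\eta r}\Gamma_l)$.*

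Thus $\Theta_l$ decides whether a layer can be used, and $\Gamma_l$ decides how large the prompt must be. Part (c) shows in particular that a linear probe ($\delta=0$) fails.

Let $\mathrm{cost}_l$ be the infimum of $\|\delta\|^2$ over successful prompts at layer $l$. Prompt size is also the quantity through which Zhang et al. (2026) compare their two layers.

**Corollary 1 (opposite layer preferences).** *In the setting of Sec. 3, let $\alpha_k\equiv\alpha$. The following hold w.h.p.*

*(i) Let $\alpha<\sqrt2-1$ and*
$$r^*=\frac{\log(1/\kappa)}{\log\big(2/(1+\alpha)^2\big)} .$$
*Fix $\varepsilon\in(0,1)$, and let $\kappa$ be sufficiently small, independently of $L$. A layer admits a successful prompt if $r\le(1-\varepsilon)r^*$, and admits none if $r\ge(1+\varepsilon)r^*$. For the CNN, $r^*=\log_2(1/\kappa)$.*

*(ii) If $\alpha>\sqrt2-1$, every layer with $r\le c_\alpha\kappa^{-1/2}$ admits a successful prompt.*

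*(iii) In the successful ranges of (i) and (ii), for each fixed $\eta\in(0,1]$,*
$$\big|\log(\mathrm{cost}_l/\kappa)+r\log\big(\rho(1+\alpha)^2\big)\big|\le\eta r+C_\eta .$$

*Proof.* Put $\theta=2/(1+\alpha)^2$. If $\theta>1$, then $\Theta_l$ is within a constant factor of $\theta^r$, and $\kappa=\theta^{-r^*}$. Apply parts (a) and (b) with $\eta=\varepsilon\log\theta/(2+2\varepsilon)$. If $\theta<1$, then $\Theta_l$ is bounded and (a) gives (ii). Parts (a) and (c) give (iii). ∎

There are three regimes.

| Attention strength | Range | Cost as the prompt moves toward the input |
|---|---|---|
| $0\le\alpha<\rho^{-1/2}-1\approx0.168$ | logarithmic in $n/K$ | grows exponentially |
| $\rho^{-1/2}-1<\alpha<\sqrt2-1$ | logarithmic in $n/K$ | shrinks exponentially within the range |
| $\alpha>\sqrt2-1\approx0.414$ | at least of order $\sqrt{n/K}$ | shrinks exponentially |

For example, take $\log(1/\kappa)\ll L\le c\kappa^{-1/2}$. In the CNN, only about the last $\log_2(1/\kappa)$ layers work, so VP fails. With $\alpha=1$, every layer works. If we also impose the budget $\|\delta\|^2\le\kappa(4\rho)^{-(1-\varepsilon)L}$, then for large $L$ the input layer still works, but no layer $l\ge2\varepsilon L$ does.

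**Beyond prompts.** Giving the early layers many more trainable parameters does not extend the range.

**Definition.** An *adapter family at layer $l$* is a set $\mathcal A$ of maps $\xi\mapsto\tilde z_l$, determined by $W_1,\dots,W_l$, that w.h.p. has two properties.

1. Its members are uniformly $O(1)$-Lipschitz.
2. For each $\varepsilon>0$, the centered maps $\tilde z_l-\mathbb E\tilde z_l$ have an $\varepsilon$-net of size $e^{o(n^2)}$ in the metric $\max_p(\mathbb E\|z_p-z'_p\|^2)^{1/2}$.

The means $\mathbb E\tilde z_l$ are unrestricted. The member we use may be chosen after seeing all the weights, and success is defined as for prompts.

By Lemma 1 in the appendix, a single adapter family can combine all of the following:

- arbitrary prompts at every layer up to $l$;
- arbitrary shifts and bounded channel scales in blocks $1,\dots,l$;
- updates of $W_1,\dots,W_l$ with rank $o(n)$ and bounded operator norm.

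**Theorem 2 (range of efficient adaptation).** *In the setting of Sec. 3, let $\mathcal A$ be an adapter family at layer $l<L$, and let $\eta\in(0,1]$. If $\kappa\Theta_l\ge C_\eta e^{\eta r}$, then w.h.p. no member of $\mathcal A$ is successful. The constant $C_\eta$ does not depend on $\mathcal A$.*

## 5 Theoretical Analysis: Mean-Field Theory for All Prompts at Once

For a member of an adapter family, write $m_k=\mathbb E\tilde z_k$ and $u_k=\mathbb E\tilde h_k$. A circle denotes centering, so $\tilde h_k^\circ=\tilde h_k-u_k$. Let $\Sigma_{k,p}$ be the $2\times2$ Gram matrix of $(v_{k,p},\tilde v^\circ_{k,p})$ for the inner product $\mathbb E\langle\cdot,\cdot\rangle/n$. Its second diagonal entry is denoted $\sigma_{k,p}^2$. Let $\mathcal W_2$ be the quadratic Wasserstein distance.

**Theorem 3 (uniform Gaussian description).** *In the setting of Sec. 3, let $\mathcal A$ be an adapter family at layer $l$. W.h.p. the following hold uniformly over $\mathcal A$, over $l<k\le L$, and over tokens $p$.*

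*(i) Almost all neurons are nearly Gaussian over the data:*
$$\frac1n\sum_i\mathcal W_2^2\Big(\mathrm{Law}(h_{k,p,i},\tilde h^\circ_{k,p,i}),\,N(0,\Sigma_{k,p})\Big)=o(1).$$

*(ii) Let $\zeta\in\{v_{k,p},\tilde v^\circ_{k,p}\}$ and $\varsigma^2=\mathbb E\|\zeta\|^2$. For $H(t)=t^2-\varsigma^2$ and for $H(t)=t^3-3\varsigma^2t$,*
$$\frac1n\sum_{i\ne j}\operatorname{Cov}\big(H((W_k\zeta)_j),\,\tilde z_{k,p,i}\big)^2=o(1).$$

Put $\phi(t)=(t_+-\mathbb Eg_+)/\nu$ and $\Phi_\sigma(u)=\mathbb E\phi(u+\sigma g)$. Part (i) yields the mean-field equations

$$u_{k,p}=W_k\Pi_p(m_{k-1}+\alpha_k\bar m_{k-1}),\qquad \|m_{k,p}-\Phi_{\sigma_{k,p}}(u_{k,p})\|=o(1), \tag{3}$$

$$\Sigma_{k+1,p}=\frac1D\sum_{q\in S}\Sigma^z_{k,p+q}+o(1). \tag{4}$$

Here $\Sigma^z_{k,p}$ is the covariance matrix of $(\phi(G),\phi(u_{k,p,i}+\tilde G))$ for $(G,\tilde G)\sim N(0,\Sigma_{k,p})$, averaged over $i$. So the mean follows a smoothed copy of the network with the same weights, while the data act as Gaussian noise at each neuron.

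**Proof ideas.** Making a constant fraction of the neurons non-Gaussian has probability $e^{-\Omega(n^2)}$, while the family has only $e^{o(n^2)}$ distinguishable centered members. This proves Theorem 3. Part (ii) prevents the head from building the low-order nonlinear part of one label out of the other channels.

The lower bounds then take two steps. First, success requires the prompted features to stay correlated with the original ones. Loss of correlation grows by a factor $\chi$ per layer, so $\|m_k\|^2$ can be at most about $\chi^{-(L-k)}$. Second, the squared Gaussian width of the set of all such means grows by at most about $\Gamma_k$ on its way to the output. Shifting $\kappa n$ specified channels in the same direction requires squared width of order $\kappa$. Together these give $\kappa\theta_k\lesssim1$, up to subexponential factors.

For the upper bound, we propagate exponentially many well-separated small prompts and select one at the last layer.

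**Limitations and discussion.** The weights are random rather than pretrained, and there is no residual branch around the convolution. Attention is uniform, so content-dependent softmax attention is not covered. Under our data assumption, it acts asymptotically only on the mean activation. Its preference for shallow layers is a statement about prompt size.

We treat one family of tasks, with $K$ proportional to $n$, and make no claim for a bounded number of outputs. The risk is that of the worst token, although for a CNN with fixed $P$ and $s\ge1$ failure occurs at every token (Remark 1). Finally, Theorem 1(a) proves existence and does not analyze gradient descent.

## 6 Conclusion

For threshold shifts in wide random ReLU networks with frozen batch normalization, two products over layers determine where a prompt can work and how large it must be. Convolution alone confines prompts, and many richer adapters, to a logarithmic number of final layers. Sufficiently strong uniform attention removes this limit and makes shallow prompts exponentially smaller than deep ones. Extending the law to trained weights and softmax attention remains open.

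# Appendix A: Theoretical Details

## A.1 Standard tools

We use the following facts (Ledoux and Talagrand, 1991; Adler and Taylor, 2007; Vershynin, 2018). When auxiliary Gaussian variables appear, $\mathbb E$ also averages over them.

**(G1) Concentration.** A $\Lambda$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2\Lambda^2}$. The Poincaré inequality gives $\operatorname{Var}f\le\mathbb E|\nabla f|^2$. For $N\ge M$, the singular values of an $N\times M$ standard Gaussian matrix lie within $\sqrt M+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$.

**(G2) Sudakov–Fernique.** If Gaussian processes $X,Y$ have equal means and $\mathbb E(X_t-X_{t'})^2\le\mathbb E(Y_t-Y_{t'})^2$ for all $t,t'$, then $\mathbb E\sup X\le\mathbb E\sup Y$.

**(G3) Sudakov minoration.** If $N$ centered jointly Gaussian variables have pairwise $L^2$ distances at least $d$, their expected maximum is at least $cd\sqrt{\log N}$.

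**(G4) Symmetrization and contraction.** Let $f$ be odd and $1$-Lipschitz, let $0\in T$, and let $G_j$ be independent standard Gaussian vectors. Then
$$\mathbb E\sup_{t\in T}\Big|\sum_{j\le K}f(\langle G_j,t\rangle)\Big|\le8\sqrt K\,\mathbb E\sup_{t\in T}\langle G_1,t\rangle .$$

By (G1), w.h.p. every $W_k$ has operator norm at most $C_0=2+\sqrt D$. We assume this bound for any weights on which we condition.

If $Z$ is a centered $O(1)$-Lipschitz function of $\xi$, then $\operatorname{Cov}Z\preceq O(1)I$. Hence, for every scalar random variable $Y$,

$$|\mathbb E[YZ]|\le O(1)\,(\mathbb EY^2)^{1/2}. \tag{5}$$

## A.2 Proof of Theorem 3

**Lemma 1.** *Given an adapter family at layer $k-1$, the maps*
$$\tilde z_{k,p}=\nu^{-1}\big((u_p+W_k\tilde v^\circ_{k,p})_+-\mathbb E(h_{k,p})_+\big),\qquad u\in(\mathbb R^n)^P\text{ arbitrary},$$
*form an adapter family at layer $k$. This remains true if we also allow bounded row scales and updates of $W_k$ with rank $o(n)$ and bounded operator norm.*

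*Proof.* The Lipschitz bound follows from $\sum_p|\Pi_pz|^2=|z|^2$ and the bound on $W_k$.

Each coordinate $X$ of $W_k\tilde v^\circ_{k,p}$ is $O(1)$-sub-Gaussian. Clipping a shift $u$ to $[-M,M]$ changes $(u+X)_+$ by a constant plus a term of size at most $(|X|-M)_+$. After centering, this change is small in $L^2$ when $M$ is large. So we may clip all shifts and round them to a fixed grid, leaving $e^{O(nP)}=e^{o(n^2)}$ choices. Combine this grid with a net for the given family.

Bounded row scales and bounded updates of rank at most $d$ have operator-norm nets of size $e^{O(n+nd)}$. This proves the last assertion. ∎

The true activations $\tilde z_k$ belong to this enlarged family. Adding a prompt does not change a centered map, so the examples in Sec. 4 are adapter families.

Now fix $k$ and condition on $W_1,\dots,W_{k-1}$. Fix one member of the family at layer $k-1$ and one token, and drop their indices. Let $w\sim N(0,I/n)$ denote a row of $W_k$. Primes denote independent copies over the data.

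**Part (i).** For fixed $t\in\mathbb R^2$, the vector $\zeta=t_1v+t_2\tilde v^\circ$ is centered and $O(1)$-Lipschitz. Thus $\operatorname{Var}\|\zeta\|=O(1/n)$ and $\mathbb E(\langle\zeta,\zeta'\rangle/n)^2=O(1/n)$. The characteristic function $\Psi(w)=\mathbb Ee^{\mathrm i\langle w,\zeta\rangle}$ satisfies

$$\mathbb E_w\Psi=\mathbb Ee^{-\|\zeta\|^2/2},\qquad \mathbb E_w|\Psi|^2=\mathbb Ee^{-\|\zeta-\zeta'\|^2/2}.$$

It follows that $\Psi-e^{-t^\top\Sigma t/2}\to0$ in $L^2(w)$.

Let $d(w)$ be the $\mathcal W_2$ distance from the law of $(\langle w,v\rangle,\langle w,\tilde v^\circ\rangle)$ to $N(0,\Sigma)$. Along any sequence of members and tokens for which $\Sigma$ converges, this law converges weakly, in probability, to the Gaussian limit. Its fourth moments are $O(|w|^4)$, so $\mathbb E_wd(w)^2\to0$. Since the sequence was arbitrary, the convergence is uniform.

The function $d$ is $O(1)$-Lipschitz in $w$. Therefore $(n^{-1}\sum_id(w_i)^2)^{1/2}$ is $O(1/n)$-Lipschitz in the standard Gaussian matrix $\sqrt nW_k$. By (G1), it exceeds any fixed $\varepsilon$ with probability $e^{-\Omega(n^2)}$.

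Take a union bound over tokens and an $\varepsilon$-net. Moving to a nearby member changes $\Sigma$, and the average squared distance between the neuron laws, by $O(\varepsilon)$. Letting $\varepsilon\to0$ proves (i).

**Part (ii).** Also fix a shift vector from the grid of Lemma 1 and a set $\mathcal J\subset[n]$. Condition on the rows outside $\mathcal J$. The vector $Z=(\tilde z_i^\circ)_{i\notin\mathcal J}$ is then a fixed $O(1)$-Lipschitz function of $\xi$. Put

$$V(w)=\big|\mathbb E[H(\langle w,\zeta\rangle)Z]\big| .$$

Let $d\in\{2,3\}$ be the degree of $H$, and let $H_\zeta$ be $H$ with $\varsigma^2$ replaced by $\|\zeta\|^2$. By (5), this replacement changes $V$ by $o(1)$ in $L^2(w)$. Orthogonality of Hermite polynomials gives

$$\mathbb E_w\big|\mathbb E[H_\zeta(\langle w,\zeta\rangle)Z]\big|^2=d!\,\mathbb E\big[(\langle\zeta,\zeta'\rangle/n)^d\langle Z,Z'\rangle\big]=O(n^{(1-d)/2}).$$

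The last step is Cauchy–Schwarz, using $\mathbb E\langle\zeta,\zeta'\rangle^{2d}=O(n^d)$ and $\mathbb E\langle Z,Z'\rangle^2=O(n)$. Hence $\mathbb E_wV^2=o(1)$.

By (5) and sub-Gaussianity, $V$ is $O(1)$-Lipschitz on the ball $|w|\le C_0$. Compose it with the projection onto this ball, which w.h.p. changes no row. As in part (i), $n^{-1}\sum_{j\in\mathcal J}V(w_j)^2\le\varepsilon$ except with probability $e^{-\Omega(n^2)}$.

Take a union bound over tokens, the nets and all $2^n$ sets $\mathcal J$. A uniformly random $\mathcal J$ has $j\in\mathcal J$ and $i\notin\mathcal J$ with probability $1/4$. Averaging over $\mathcal J$ therefore proves (ii) on the nets.

It remains to pass from the nets to all members.

- The Poincaré inequality gives $\operatorname{Cov}H(W_k\zeta)\preceq O(1)I$. So moving $\tilde z^\circ$ by $\varepsilon$ changes the matrix of covariances by $O(\varepsilon\sqrt n)$ in Frobenius norm.
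- For $O(1)$-sub-Gaussian $X,Y$, Cauchy–Schwarz gives $\mathbb E(H(X)-H(Y))^2\le O(1)(\mathbb E(X-Y)^2)^{1/2}$. By (5), moving $\zeta$ by $\varepsilon$ changes the matrix by $O(\sqrt{\varepsilon n})$, including the effect on $\varsigma$.

Letting $\varepsilon\to0$ completes the proof. ∎

**Derivation of (3) and (4).** The token average of a centered $O(1)$-Lipschitz field has $\mathbb E\|\cdot\|^2=O(1/P)$. So the attention term contributes $o(1)$ to $\Sigma_{k+1,p}$. The functions $t\mapsto(u+t)_+$ are $1$-Lipschitz for every $u$, so part (i) lets us replace each neuron by its Gaussian approximation, whatever its shift. For the unprompted network, this shows by induction that $(\Sigma_{k,p})_{11}=1+o(1)$. Equations (3) and (4) follow.

## A.3 What success forces

Let $\mathrm{He}_d$ be the Hermite polynomials. Integration by parts shows that the coefficients of $(a+g)_+$ on the orthonormal pair $\mathrm{He}_2(g)/\sqrt2$, $\mathrm{He}_3(g)/\sqrt6$ are

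$$\gamma(a)\,\big(1/\sqrt2,\ -a/\sqrt6\big). \tag{6}$$

Let $\phi_d$ be the orthonormal Hermite coefficients of $\phi$, and put

$$F(e)=1-\sum_{d\ge1}\phi_d^2(1-e)^d .$$

This function is increasing and concave on $[0,1]$, fixes $0$ and $1$, and satisfies $F(e)>e$ in between. Also $F'(0)=\mathbb E\phi'(g)^2=\chi$.

**Lemma 2.** *Let $g,g'$ be jointly Gaussian and standard, with correlation $\omega$. For $a\in[-\infty,\infty]$, let $Y_a$ be $(a+g')_+$ centered, with $Y_\infty=g'$ and $Y_{-\infty}=0$. Put $I(a,\omega)=\min_\lambda\mathbb E(\phi(g)-\lambda Y_a)^2$. Then*
$$I\ge F(1-\omega^2),\qquad I\ge c\min(1,a^2),$$
*and $I\ge1/2$ whenever $a\le-M$, for an absolute constant $M$.*

*Proof.* The first bound holds because $\mathbb E\operatorname{Var}(\phi(g)\mid g')=F(1-\omega^2)$.

It implies $1-|\omega|\le I$. Hence, for one choice of sign, $\phi(\pm g')$ is within $C\sqrt I$ in $L^2$ of a multiple of $Y_a$. By (6), the coefficients of $\phi(\pm g')$ in degrees two and three are $\nu^{-1}\gamma(0)(1/\sqrt2,0)$. Their distance from any multiple of the coefficients of $Y_a$ is at least $c\min(1,|a|)$. This proves the second bound.

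As $a\to-\infty$, the variable $(a+g')_+$ is supported on an event of vanishing probability. By Cauchy–Schwarz, its correlation with $\phi(g)$ tends to zero uniformly in $\omega$. ∎

From now on, fix $\eta\in(0,1/10]$ and an adapter family at layer $l$. For a sufficiently large $C_\eta\ge1$, put

$$\varepsilon_k=C_\eta(\chi e^{-\eta})^{-(L-k)}\le C_\eta e^{-(L-k)/4}.$$

**Lemma 3.** *There is $\tau_0=\tau_0(b)>0$ such that w.h.p. every successful member satisfies the following at every token $p$.*

*(i) If $k>l$ and $\varepsilon_k<1$, then $\sigma_{k,p}>0$ and $n^{-1}\sum_i\min(1,u_{k,p,i}^2/\sigma_{k,p}^2)\le\varepsilon_k$.*

*(ii) For $l<k\le L$, we have $\sigma_{L,p}\ge c^{L-k}\min_q\sigma_{k,q}$.*

*(iii) For one choice of sign, at least $3K/5$ indices $j\le K$ satisfy $\pm u_{L,p,j}\ge\tau_0\sigma_{L,p}$.*

*Proof.* Work on events of probability tending to one on which the errors in Theorem 3 are bounded by a deterministic null sequence. Suppose one statement fails on these events for infinitely many $n$. For each such $n$, choose weights, a successful member, a head and an offending token.

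Move that token to the origin and lift the fields periodically to $\mathbb Z^2$. Pass to a subsequence along which every $\Sigma_{k,q}$ converges and the empirical law of every $u_{k,q}$ converges on $[-\infty,\infty]$. It suffices to prove the statements in the limit, with slack in the constants. At each site, write the limiting Gaussian pair as $(g,\sigma g')$, with correlation $\omega$.

*Step 1: the last layer.* Fix any token. Let $X$ be a combination, with bounded coefficients, of $\mathrm{He}_2(h_j)$, $\mathrm{He}_3(h_j)$ and, if $\sigma>0$, $\mathrm{He}_2(\tilde h_j^\circ/\sigma)$. We always have

$$\mathbb E(y_j-\hat y_j)^2\ge2\operatorname{Cov}(X,y_j-\hat y_j)-\operatorname{Var}X .$$

For all but $o(n)$ indices $j$, two replacements on the right cost only $o(1)$. By Theorem 3(ii) and $|\beta_j|\le B$, we may replace $\hat y_j$ by $\beta_{jj}\tilde z_j$. By Theorem 3(i), we may then replace $(h_j,\tilde h_j^\circ)$ by $(g,\sigma g')$.

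If $\sigma=0$, the choice $X=\gamma(b)\mathrm{He}_2(g)/2$ gives limiting risk at least $\gamma(b)^2/2>\Delta$. So $\sigma>0$.

Next take $X=\gamma(b)(\mathrm{He}_2(g)-\omega^2\mathrm{He}_2(g'))/2$, which is uncorrelated with every function of $g'$. It gives limiting risk at least $\gamma(b)^2(1-\omega^4)/2$. Since $\Delta\le\gamma(b)^2/6$, we get $\omega^4\ge2/3$. In particular,

$$1-\omega^2\le1/4\quad\text{at every token of layer }L. \tag{7}$$

Finally, let $a_j=u_j/\sigma$. By (6), the coefficients of the label in degrees two and three of $g$ are $\gamma(b)(1/\sqrt2,b/\sqrt6)$. Those of $\tilde z_j$ lie on the line spanned by $(1/\sqrt2,-\omega a_j/\sqrt6)$. Take $X$ to be the component of the first vector orthogonal to this line. Then the error on label $j$ is at least the squared distance to the line, up to $o(1)$.

If $-\omega a_j\le0$, the line misses the open positive quadrant, so this squared distance is at least $\gamma(b)^2\min(3,b^2)/6=3\Delta$. For small $\tau_0$, it is at least $2.7\Delta$ whenever $-\omega a_j\le2\tau_0$. The fraction of such indices is thus at most $1/2.7+o(1)<2/5$. This proves (iii).

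*Step 2: loss of correlation grows.* In the limit, let $\hat e_{k,q}$ and $e_{k,q}$ be the minima over $\lambda$ of the quadratic forms of $\Sigma_{k,q}$ and $\Sigma^z_{k,q}$ at $(1,-\lambda)$. Both equal $1$ if $\sigma=0$. Otherwise $\hat e=1-\omega^2$ and $e\ge\mathbb EI(U/\sigma,\omega)$, where $U$ has the limiting law of the shifts. The minimum of an average is at least the average of the minima, so (4) and Lemma 2 give

$$\hat e_{k+1,q}\ge\frac1D\sum_{q'\in S}e_{k,q+q'},\qquad e_{k,q}\ge F(\hat e_{k,q})\ge\hat e_{k,q}. \tag{8}$$

Suppose $e_{k,q}=t>0$ with $k<L$. If $s\ge1$, let $\psi(p)=\prod_{i=1}^2\cos(\pi(p_i-q_i)/2N)$ on the box of radius $N\ge s$ around $q$, and let $\psi=0$ elsewhere. The stencil average of $\psi$ is at least $\lambda_N\psi$, where $\lambda_N\to1$ as $N\to\infty$. Choose $N=N(\eta)$ so that $\lambda=\lambda_N$ satisfies $\lambda\ge e^{-\eta/2}$ and $F(\lambda/2)>1/2$. If $s=0$, use the indicator of $q$, with $N=0$ and $\lambda=1$.

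By (8), after $N$ further layers we have $e\ge tD^{-N}\psi$. By concavity, a bound $e_j\ge t'\psi$ implies $e_{j+1}\ge F(\lambda t')\psi$. The ratio $F(\lambda t')/t'$ is decreasing, exceeds $1$ at $t'=1/2$, and exceeds $\chi e^{-\eta}$ near zero. Hence the coefficient of $\psi$ reaches $1/2$ within

$$C_\eta+\log(1/t)/\log(\chi e^{-\eta})$$

layers, and stays at least $1/2$ afterward.

If this happened by layer $L-1$, then $\hat e_{L,q}\ge\lambda/2>1/4$, contradicting (7). So $e_{k,q}\le C'_\eta(\chi e^{-\eta})^{-(L-k)}$. The second bound of Lemma 2 now gives (i), once the constant in $\varepsilon_k$ is large enough.

*Step 3: the variance does not collapse.* By (7) and (8), there is a backward path through the stencils, starting from the origin at layer $L$, whose sites in layers $l<k<L$ all have $e_{k,q}\le1/4$. At these sites $\sigma>0$, and Lemma 2 gives $\Pr(U/\sigma\le-M)\le1/2$. Thus $(\Sigma^z_{k,q})_{22}\ge c\sigma_{k,q}^2$. By (4), the variance drops by at most a constant factor at each step along the path. This proves (ii). ∎

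Statement (i) still allows a few very large shifts. The next lemma bounds their contribution.

**Lemma 4.** *There is a constant $\varepsilon_*\in(0,1)$ such that w.h.p. every successful member satisfies*
$$\|m_k\|+\max_p|\sigma_{k,p}-1|\le C\sqrt{\varepsilon_k} \tag{9}$$
*whenever $l<k<L$ and $\varepsilon_{k+1}\le\varepsilon_*$.*

*Proof.* Let $\mathcal K$ be the set of vectors in $(\mathbb R^n)^S$ in which each block is a constant vector plus a $2\varepsilon_*n$-sparse vector. It is a union of $e^{C\varepsilon_*\log(e/\varepsilon_*)n}$ subspaces of dimension at most $C\varepsilon_*n$. For small $\varepsilon_*$, (G1) and a union bound give, w.h.p.,

$$|(W_{k+1}t)_{\mathcal I^c}|\ge|t|/2\qquad\text{for all }t\in\mathcal K\text{ and }|\mathcal I|\le2\varepsilon_*n. \tag{10}$$

Put $\varepsilon=\varepsilon_{k+1}$ and $\sigma_*=\max_p\sigma_{k,p}$. Write $\approx$ for distance at most $C\sigma_*\sqrt\varepsilon+o(1)$ in $\|\cdot\|$.

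By (4), $\sigma_{k+1,p}\le\sigma_*/\nu+o(1)$. So Lemma 3(i) shows that each $u_{k,p}$ and each $u_{k+1,p}$ is $\approx$ an $\varepsilon n$-sparse vector. Since $\Phi_\sigma$ is $\nu^{-1}$-Lipschitz, (3) gives

$$m_{k,p}\approx\nu^{-1}(\mathbb Eg_+)(\sigma_{k,p}-1)\mathbf 1+(\text{an }\varepsilon n\text{-sparse vector}). \tag{11}$$

Now $u_{k+1,p}-u_{k+1,p'}=W_{k+1}(\Pi_pm_k-\Pi_{p'}m_k)$. The left side is $\approx$ a $2\varepsilon n$-sparse vector, and the vector in parentheses is $\approx$ an element of $\mathcal K$. By (10), $m_{k,p}\approx m_{k,p'}$ for all $p,p'$, so $m_{k,p}\approx\bar m_k$.

It follows that $u_{k+1,p}\approx(1+\alpha_{k+1})W_{k+1}\Pi_pm_k$. A second use of (10) gives $m_{k,p}\approx0$. Reading (11) outside the sparse support gives $|\sigma_{k,p}-1|\le C\sigma_*\sqrt\varepsilon+o(1)$. For small $\varepsilon_*$ this forces $\sigma_*\le2$, and (9) follows because $\varepsilon\le\chi\varepsilon_k$. ∎

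## A.4 Gaussian width of the reachable means

For a set $T$ of vectors or matrices, put $\operatorname{wid}(T)=n^{-1}\mathbb E\sup_{t\in T}\langle G,t\rangle$, where $G$ is standard Gaussian. Its radius is $\sup_{t\in T}|t|/\sqrt n$. We use these standard properties.

- Width is unchanged by convex hulls, translations and linear isometries. It is subadditive under sums of sets.
- A $\Lambda$-Lipschitz map multiplies width by at most $\Lambda$, by (G2).
- A union of $O(1)$ sets of radius $O(1)$ has width at most the largest of their widths plus $o(1)$, by (G1).
- The $\epsilon n$-sparse vectors in $\mathbb R^n$ with $\|t\|\le1$ have width at most $C\sqrt{\epsilon\log(e/\epsilon)}$.

**Lemma 5.** *Let $T\subset\mathbb R^{nD\times Q}$ contain $0$ and have radius at most $\varrho$, with $Q$ and $\varrho$ fixed. Let $W$ be distributed as $W_k$ and independent of $T$. W.h.p. the following hold.*

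*(i) $\operatorname{wid}(WT)\le\operatorname{wid}(T)+o(1)$.*

*(ii) If $Q=1$ and $\tau>0$ is fixed, then, with absolute values taken entrywise,*
$$\sup_{t\in T}\|(|Wt|-\tau)_+\|\le2\operatorname{wid}(T)+C\varrho e^{-\tau^2/16\varrho^2}+o(1).$$

*(iii) If $Q=1$ and $f$ is a fixed odd $1$-Lipschitz function, then*
$$\sup_{t\in T}\Big|\frac1K\sum_{j\le K}f((Wt)_j)\Big|\le\frac{8\operatorname{wid}(T)}{\sqrt\kappa}+o(1).$$

*Proof.* Each left side is $O(1)$-Lipschitz in $W$, so by (G1) it suffices to bound its expectation.

For (i), condition on $G\in\mathbb R^{n\times Q}$. The rows of $W^\top G$ are independent with covariance $G^\top G/n$. Apply (G2) and $\mathbb E\|G\|_{\rm op}\le\sqrt n+\sqrt Q$.

For (ii), write
$$\|(|Wt|-\tau)_+\|=n^{-1/2}\sup_{|y|\le1}\Big(\langle y,Wt\rangle-\tau\sum_i|y_i|\Big).$$
By (G2), we may replace $\langle y,Wt\rangle$ by $\sqrt2\varrho\langle G_1,y\rangle+\sqrt{2/n}\langle G_2,t\rangle$. The expectation is then at most $(\mathbb E(\sqrt2\varrho|g|-\tau)_+^2)^{1/2}+\sqrt2\operatorname{wid}(T)$, which gives the claim.

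Part (iii) is (G4). ∎

Let $C_1=C_0(1+\bar\alpha)/\nu>2$. This bounds the Lipschitz constant of one block in the norm $\|\cdot\|$. Put $J=\lceil\eta r\rceil+J_\eta$, where $J_\eta$ is a sufficiently large integer constant.

**Proposition 1.** *Assume that $r>J_\eta$, or that $\mathcal A$ is the family of prompts at layer $l$. Fix $l\le k_0<L$ and $R>0$. W.h.p., if some successful member satisfies*
$$\|m_{k_0}\|\le R,\qquad\|m_k\|\le C_1^rR\quad(k_0\le k\le L-J), \tag{12}$$
*then $\kappa\le C_\eta e^{8\eta r}\Gamma_{k_0}R^2$.*

*Proof.* For $k_0\le k<L$, let $\mathcal A_k$ consist of all members, successful or not, that satisfy two conditions:

- the bounds in (12) for layers up to $k$;
- the bound (9) for layers $j$ with $l<j\le\min(k,L-J)$.

This set depends only on $W_1,\dots,W_k$, and it decreases with $k$. By Lemma 4, the member in the statement lies in $\mathcal A_{L-1}$.

*Windows.* Let $\pi_j$ be the law of a sum of $j$ independent uniform elements of $S$. Its support has $Q_j=(2sj+1)^2$ points. The *window* of a field $m$ at token $p$ and layer $k$ is the matrix with columns $\sqrt{\pi_{L-k}(q)}\,m_{p+q}$.

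Let $T_k$ consist of $0$ and the windows of $m_k$, over all tokens and all members of $\mathcal A_k$. These sets have radius $O(1)$ by (3), and $\operatorname{wid}(T_{k_0})\le R\sqrt{Q_r}$.

*The linear part of a block.* Let $V_k$ consist of $0$ and the matrices with columns
$$\sqrt{\pi_{L-k}(q)}\;\Pi_{p+q}(m_{k-1}+\alpha_k\bar m_{k-1}),$$
over all tokens and all members of $\mathcal A_{k-1}$.

The window of $\bar m$ is the average of the windows of $m$. Also $\pi_{j+1}(q)=D^{-1}\sum_{q'\in S}\pi_j(q-q')$. Hence $V_k$ is a linear isometric image of a subset of $(1+\alpha_k)\operatorname{conv}T_{k-1}$, and

$$\operatorname{wid}(V_k)\le(1+\alpha_k)\operatorname{wid}(T_{k-1}). \tag{13}$$

The windows of $u_k$ lie in $W_kV_k$, and $V_k$ is independent of $W_k$. So Lemma 5 applies.

*A crude bound for the nonlinearity.* By (3), windows of $m_k$ arise from windows of $u_k$, up to $o(1)$, by applying $\Phi_\sigma$ at each token. The values of $\sigma$ are $O(1)$, and $|\Phi_\sigma-\Phi_{\sigma'}|\le C|\sigma-\sigma'|$. We may therefore round the $Q_{L-k}$ values in a window to an arbitrarily fine fixed grid. This leaves $O(1)$ maps, whose union costs $o(1)$ in width. Each $\Phi_\sigma$ is $2\mu$-Lipschitz, so

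$$\operatorname{wid}(T_k)\le2\mu\operatorname{wid}(V_k)+o(1). \tag{14}$$

*A sharp bound.* Suppose $k_0+2\le k\le L-J$. For members of $\mathcal A_k$, (9) gives $\sigma_{k,p}\ge1/2$. Let $[u]_\tau$ denote $u$ clipped to $[-\tau,\tau]$, and split
$$\Phi_\sigma(u)=\Phi_\sigma([u]_\tau)+\mathrm{rem}(u),\qquad|\mathrm{rem}(u)|\le\nu^{-1}(|u|-\tau)_+ .$$
Since $\Phi'_\sigma(u)=\nu^{-1}\Pr(g\le u/\sigma)$, the first term is $(1+\eta)\mu$-Lipschitz for a small $\tau=\tau(\eta)$.

The mean inputs to $W_k$ have radius at most $\varrho=C\min(\sqrt{\varepsilon_k},C_1^rR)$. Thus each column of the remainder has at most $\epsilon n$ nonzero entries, where $\epsilon=C\varepsilon_k/\tau^2$.

The set of mean inputs, multiplied by $\sqrt{\pi_{L-k}(q)}$, is a coordinate projection of $V_k$. By Lemma 5(ii), each weighted column of the remainder therefore has norm $\|\cdot\|$ at most
$$C\big(\operatorname{wid}(V_k)+\varrho e^{-\tau^2/16\varrho^2}\big)+o(1).$$
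The set of remainders has width at most $CQ_{L-k}\sqrt{\epsilon\log(e/\epsilon)}$ times this quantity.

This prefactor is as small as we wish when $J_\eta$ is large, because $\varepsilon_k$ decays exponentially in $L-k$ while $Q_{L-k}$ grows quadratically. For large $J_\eta$ we also have
$$\varrho e^{-\tau^2/16\varrho^2}\le CC_1^rR\exp(-c_\eta e^{J/4})\le\mu^rR .$$
Consequently,

$$\operatorname{wid}(T_k)\le(1+2\eta)\mu\operatorname{wid}(V_k)+\mu^rR+o(1). \tag{15}$$

*Iteration.* Combine (13) with (15) where it applies, and with (14) at the remaining layers, of which there are at most $J+1$. Since $\mu<1$, we have $\mu^r\le\prod_{j=k_0+1}^k\mu(1+\alpha_j)$. We obtain

$$\operatorname{wid}(V_L)\le C(r+\sqrt{Q_r})\,2^Je^{2\eta r}\sqrt{\Gamma_{k_0}}\,R+o(1)\le C_\eta e^{4\eta r}\sqrt{\Gamma_{k_0}}\,R. \tag{16}$$

*The last layer.* The successful member has $\sigma_{L,p}\ge c_\eta$. If $r>J_\eta$, this follows from Lemma 3(ii) and (9) at layer $L-J_\eta$. Otherwise the member is a prompt, so $\sigma_{l+1,q}=1+o(1)$, and we use Lemma 3(ii) at layer $l+1$.

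Let $f$ clip at $\tau_1=\tau_0c_\eta$. By Lemma 3(iii),
$$\Big|\frac1K\sum_{j\le K}f(u_{L,p,j})\Big|\ge\tau_1/5 .$$
The elements of $V_L$ have a single column, and $u_{L,p}\in W_LV_L$. So Lemma 5(iii) gives $\sqrt\kappa\le C_\eta\operatorname{wid}(V_L)$. With (16), this proves the proposition. ∎

## A.5 Proofs of Theorem 2 and Theorem 1(b), (c)

Suppose that a successful member exists, and let $l<k_0\le L-J$. By (9), condition (12) holds with $R=C\sqrt{\varepsilon_{k_0}}$. Proposition 1 gives
$$\kappa\le C_\eta e^{8\eta r}\Gamma_{k_0}\varepsilon_{k_0}\le C_\eta e^{9\eta r}/\theta_{k_0}.$$
For $k_0>L-J$, we have directly $\kappa\theta_{k_0}\le2^J\le C_\eta e^{\eta r}$. Summing in (2) gives
$$\kappa\Theta_l\le C_\eta r^2e^{9\eta r}\le C_\eta e^{10\eta r}.$$
Renaming $\eta$ and enlarging $C_\eta$ proves Theorem 2. Theorem 1(b) is a special case.

For Theorem 1(c), a prompt has $m_l=\delta$ and $\|m_k\|\le C_1^{k-l}\|\delta\|$. So every prompt with $\|\delta\|\le R$ satisfies (12) with $k_0=l$. Take $R^2=\kappa/(2C_\eta e^{8\eta r}\Gamma_l)$. By Proposition 1, no such prompt is successful. ∎

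**Remark 1.** Let $\alpha_k\equiv0$, $s\ge1$, and let $P$ be fixed. Then these lower bounds hold even if success is required at only one token, with constants depending on $P$. In Step 2 of Lemma 3, take $\psi\equiv1$, $\lambda=1$ and $N=P$, so that (7) is needed at only one token. Parts (ii) and (iii) of that lemma are used at only one token.

## A.6 Proof of Theorem 1(a)

For a large constant $C_2$, put
$$\lambda_k=\sqrt{C_2\kappa r^2/\Gamma_k},\qquad\Xi=\sum_{k=l+1}^L\chi^{(L-k)/2}\lambda_k=\sqrt{C_2\kappa r^2\Theta_l}.$$
Then $\lambda_k=\mu(1+\alpha_k)\lambda_{k-1}$. By hypothesis, $\Xi$ is at most a small constant of our choice.

**Step 1: candidates.** Choose a set $\mathcal D\subset\mathbb R^n$ of $\lceil e^{cn/r^2}\rceil$ vectors with $\|\delta\|=\lambda_l$ and pairwise distances at least $\lambda_l$. Use each as a prompt that is constant over tokens.

By translation invariance, $m_k$, $u_k$ and $\sigma_k$ do not depend on the token. Moreover $u_k=(1+\alpha_k)\bar W_km_{k-1}$, where $\bar W_k$ is $D^{-1/2}$ times the sum of the $D$ square blocks of $W_k$. This matrix has independent $N(0,1/n)$ entries. Given the earlier weights, the coordinates of $u_k$ are therefore independent $N(0,\tau_k^2)$, with $\tau_k=(1+\alpha_k)\|m_{k-1}\|=O(1)$.

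Call $\delta$ *typical* if, for all $l<k<L$, the first, second and fourth empirical moments of $u_k$ are within $n^{-1/4}$ of their Gaussian values. Each candidate is typical with probability $1-o(1)$. By Markov's inequality, w.h.p. at least half are typical.

By (G1) and a union bound over pairs, if the constant in $|\mathcal D|$ is small, then w.h.p.

$$\|u_k(\delta)-u_k(\delta')\|\ge\Big(1-\frac1{4r}\Big)(1+\alpha_k)\|m_{k-1}(\delta)-m_{k-1}(\delta')\| \tag{17}$$

for all pairs and all $l<k<L$.

**Step 2: typical candidates stay small and separated.** For $\sigma\in[1/2,2]$, Taylor expansion gives
$$|\Phi_\sigma(u)-\mu u|\le C(|\sigma-1|+u^2),\qquad|\operatorname{Var}\phi(u+\sigma g)-\sigma^2-c_0\sigma u|\le Cu^2,$$
where $c_0$ is an absolute constant. For a typical candidate, (3) and (4) then yield
$$|\sigma_{k+1}^2-\sigma_k^2|\le C\tau_k^2+o(1),\qquad\|m_k-\mu u_k\|\le C(|\sigma_k-1|+\tau_k^2)+o(1).$$

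We have $\sigma_{l+1}=1+o(1)$. Assume inductively that $\|m_j\|\le2\lambda_j$ for $l\le j<k$. Then $\tau_j\le2\lambda_j/\mu$ for $l<j\le k$, and $\sigma_k$ stays in $[1/2,2]$ because $\sum_{j>l}\lambda_j^2\le\Xi^2$.

For $l<j\le k$, we have both $\lambda_j\le\Xi\chi^{-(L-j)/2}$ and $\lambda_j\le\rho^{-(k-j)/2}\lambda_k$. Since $\chi\rho=2\rho^2>1$, summing a geometric series gives

$$\|m_k-\mu u_k\|\le C\sum_{j=l+1}^k\lambda_j^2+o(1)\le C\,\Xi\,\chi^{-(L-k)/2}\lambda_k+o(1).$$

These errors, divided by $\lambda_k$, sum over $k$ to at most $C\Xi+o(1)$. This closes the induction. Together with (17), it shows that distinct typical candidates satisfy

$$\|m_{L-1}(\delta)\|\le2\lambda_{L-1},\qquad\|m_{L-1}(\delta)-m_{L-1}(\delta')\|\ge\lambda_{L-1}/2. \tag{18}$$

**Step 3: they distort little.** Let $f_k^2=\mathbb E(G-\tilde G)^2$ for $(G,\tilde G)\sim N(0,\Sigma_k)$, so that $f_{l+1}=0$. The pair is symmetric under a joint change of sign, which gives $\mathbb E(G_+-\tilde G_+)^2\le f_k^2/2$. Since $\chi=1/(2\nu^2)$, equation (4) implies
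$$f_{k+1}\le\sqrt\chi\,f_k+\|u_k\|/\nu+o(1).$$
Hence every typical candidate has $f_L\le C\Xi+o(1)$.

**Step 4: selection.** Condition on $W_1,\dots,W_{L-1}$. Let $e$ be the unit vector with entries $-K^{-1/2}$ on the first $K$ coordinates and zero elsewhere. For typical $\delta$, put $X_\delta=\langle e,u_L(\delta)\rangle$.

By (18), these centered Gaussian variables have standard deviations at most $2\lambda_L/\mu$ and pairwise $L^2$ distances at least $\lambda_L/(2\mu)$. By (G3), for large $C_2$,
$$\mathbb E_{W_L}\max_\delta X_\delta\ge c\lambda_L\sqrt n/r=c\sqrt{C_2\kappa n}\ge b\sqrt K .$$

Adding one candidate to a nonempty set changes the expected maximum by at most $C\lambda_L$. So some subset of the typical candidates has expected maximum $b\sqrt K+O(1)$. By (G1), its maximizer $\delta^*$ satisfies $K^{-1}\sum_{j\le K}u_{L,j}=-b+o(1)$ w.h.p.

The choice of $\delta^*$ depends only on $\bar W_L^\top e$. The component of $u_L(\delta^*)$ orthogonal to $e$ is therefore still conditionally Gaussian, with variance at most $C\lambda_L^2\le C\Xi^2$ in each direction. Thus, w.h.p.,
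$$\frac1K\sum_{j\le K}(u_{L,j}+b)^2\le C\Xi^2+o(1).$$

Finally, use the original head. Since ReLU is $1$-Lipschitz, Theorem 3(i) and Step 3 give
$$\mathcal R\le\frac1K\sum_{j\le K}\Big[(u_{L,j}+b)^2+\mathbb E(h_{L,j}-\tilde h^\circ_{L,j})^2\Big]\le C\Xi^2+f_L^2+o(1)\le C\kappa r^2\Theta_l .$$
This is at most $\Delta$ when the constant $c$ in the hypothesis is small. Since $\|\delta^*\|^2=C_2\kappa r^2/\Gamma_l$, the proof is complete. ∎
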